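\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,dsfont,amsmath,amsthm,amssymb,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathds{1}}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sn}{\mathfrak{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TP}{\mathrm{TP}_2}

\title{\textbf{On the exact power comparison between Chatterjee's rank correlation and Spearman's footrule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastically increasing copulas, Chatterjee's rank correlation $\xi$ is at most Spearman's footrule $\psi$.
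We prove an exact finite-sample ordering of the corresponding tests of independence.
Replace the first and the last summand of the sample footrule by their means under independence.
The resulting statistic has exactly the null distribution of Chatterjee's $\xi_n$, and it is stochastically larger than $\xi_n$ under every totally positive copula.
Hence, for every sample size and every level, this footrule test is at least as powerful as Chatterjee's test against all such alternatives.
On the larger class of stochastically increasing copulas the exact ordering fails, but it holds in expectation and, uniformly, in the large-sample limit.
We also show that the $(\xi,\psi)$-region determines the relative Bahadur efficiency of the two tests, and that no rank test improves on Chatterjee's non-randomized test against all copulas.
\end{abstract}

\section{Introduction}

Let $\CC$ be the set of bivariate copulas, and let $\Pi(u,v)=uv$ and $M(u,v)=\min\{u,v\}$.
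\emph{Chatterjee's rank correlation} \cite{chatterjee,dette} and \emph{Spearman's footrule} \cite{diaconis,genest} of $C\in\CC$ are
\[
\xi(C)=6\int_0^1\!\!\int_0^1(\partial_1C(u,v))^2\de u\de v-2,
\qquad
\psi(C)=6\int_0^1C(u,u)\de u-2 .
\]
Write $\CC_{\mathrm{SI}}$ for the \emph{stochastically increasing (SI)} copulas, those which are concave in the first argument.
Rockel \cite{rockel} proved that $\psi\le\sqrt\xi$ on $\CC$.
Using the inequality $C^\top\ast C\le C$ for Markov products of SI copulas \cite{siburg}, he also showed that the pairs attained on $\CC_{\mathrm{SI}}$ are exactly those with
\begin{equation}\label{eq:region}
\xi\le\psi\le\sqrt\xi .
\end{equation}
Related bounds with Spearman's rho and Kendall's tau are given in \cite{ansari,rockel26}.
An inequality between population values does not by itself say which coefficient detects dependence better, because the two might be measured on different scales.
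We show that $\xi$ and $\psi$ are measured on the same scale, already in finite samples, and we compare the power of the two tests exactly.

Let $(X_i,Y_i)_{i\le n}$, $n\ge2$, be an i.i.d.\ sample with continuous marginals and copula $C$.
Let $R_i$ be the rank of the $Y$-value that belongs to the $i$th smallest $X$-value.
Then $R=(R_1,\dots,R_n)$ is a random element of the symmetric group $\Sn_n$, whose elements we write as words.
For $w\in\Sn_n$, put
\[
\Omega(w)=\sum_{i=1}^{n-1}|w_{i+1}-w_i|,\qquad
D(w)=\sum_{i=1}^{n}|w_i-i|,\qquad
D^\circ(w)=n-1+\sum_{i=2}^{n-1}|w_i-i| .
\]
Chatterjee's statistic, the sample footrule and the \emph{trimmed footrule} are
\[
\xi_n=1-\frac{3\,\Omega(R)}{n^2-1},\qquad
\psi_n=1-\frac{3D(R)}{n^2-1},\qquad
\psi_n^\circ=1-\frac{3D^\circ(R)}{n^2-1}.
\]
Trimming replaces the two outer summands of $D$ by their means under independence.
Since $D^\circ(w)-D(w)=w_n-w_1$, we have
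\begin{equation}\label{eq:close}
|\psi_n^\circ-\psi_n|\le\frac3{n+1}.
\end{equation}

A density $c$ is \emph{totally positive of order two} ($\TP$) if
\begin{equation}\label{eq:tp2}
c(u,v)\,c(u',v')\ge c(u,v')\,c(u',v)\qquad\text{whenever }u<u',\ v<v'.
\end{equation}
A copula density is \emph{strictly} $\TP$ if it is positive and \eqref{eq:tp2} is strict on $(0,1)^2$.
Let $\CC_{\TP}\subset\CC_{\mathrm{SI}}$ be the uniform closure of the copulas with a $\TP$ density.
This is the class of positive likelihood ratio dependence \cite{lehmann}.
It contains the positively dependent Gaussian, Frank, Clayton and Gumbel--Hougaard copulas.
It also covers every model $Y=m(X)+\varepsilon$ with non-decreasing $m$ and independent log-concave noise.
Our main result states that, for every $n$,
\begin{equation}\label{eq:main}
\xi_n\overset{d}{=}\psi_n^\circ\quad\text{under }\Pi,
\qquad\qquad
\xi_n\le_{\mathrm{st}}\psi_n^\circ\quad\text{under every }C\in\CC_{\TP},
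\end{equation}
where $\le_{\mathrm{st}}$ is the usual stochastic order.
Thus the two tests have the same critical values, and the footrule test rejects at least as often.

The power comparisons for $\xi_n$ that we know of are asymptotic.
Cao and Bickel \cite{cao} and Shi, Drton and Han \cite{shi} showed that the test has trivial power against standard contiguous alternatives.
Auddy, Deb and Nandy \cite{auddy} found its detection boundary, and statistics with better boundaries were constructed in \cite{lin,azadkia}.
These results concern alternatives approaching independence, whereas \eqref{eq:main} holds at every sample size, level and strength of dependence.

The first half of \eqref{eq:main} has a close combinatorial predecessor.
The one-sided sum $\sum_i(w_i-w_{i+1})^+$ is equidistributed with $D(w)/2$, by Steingr\'imsson's version of the fundamental transformation of Foata and Sch\"utzenberger \cite{foata}; see \cite[Thm.~1.3]{petersen} and also \cite{clarke}.
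Our bijection is a two-sided variant of that transformation.
The main new point is its behavior under a non-uniform law.
We factor it into steps, each of which can be controlled by the following special case of the composition theorem of Hollander, Proschan and Sethuraman.
Call a function $f$ on $\Sn_k$ \emph{arrangement increasing (AI)} if
\begin{equation}\label{eq:ai}
f(w)\ge f(w\circ(i\;j))\qquad\text{whenever } i<j\text{ and }w_i<w_j .
\end{equation}

\begin{lemma}[A rearrangement inequality, \cite{hps}]\label{lem:hps}
If $p,f:\Sn_k\to\mathbb R$ are AI and $\sigma\in\Sn_k$, then
\[
\sum_w p(w)f(w\circ\sigma)\le\sum_w p(w)f(w).
\]
\end{lemma}

Section~\ref{sec:tp2} proves \eqref{eq:main}, gives cases of strictness and of equality, and extends the comparison to data with ties.
Section~\ref{sec:beyond} treats SI copulas and then arbitrary copulas.
The appendix contains a short proof of Lemma~\ref{lem:hps} and an auxiliary limit theorem.

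\section{Null distribution and totally positive copulas}\label{sec:tp2}

For $\alpha\in(0,1)$, choose $\varphi_{n,\alpha}(x)=\1_{\{x>c\}}+\gamma\1_{\{x=c\}}$ with $\gamma\in[0,1]$ and $\E_\Pi\varphi_{n,\alpha}(\xi_n)=\alpha$.
We apply this one decision rule to both statistics and write
\[
\beta^\xi_{n,\alpha}(C)=\E_C\,\varphi_{n,\alpha}(\xi_n),\qquad
\beta^\psi_{n,\alpha}(C)=\E_C\,\varphi_{n,\alpha}(\psi^\circ_n).
\]

\begin{theorem}[Uniform domination of Chatterjee's test]\label{thm:main}
Let $n\ge2$ and $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item Under $\Pi$, and more generally under every ordinal sum of $\Pi$, the statistics $\xi_n$ and $\psi_n^\circ$ have the same distribution. In particular, both tests have size $\alpha$.
\item Under every $C\in\CC_{\TP}$, one has $\xi_n\le_{\mathrm{st}}\psi_n^\circ$. In particular, $\beta^\xi_{n,\alpha}(C)\le\beta^\psi_{n,\alpha}(C)$.
\item If $n\ge4$ and $C$ has a strictly $\TP$ density, then $\beta^\xi_{n,\alpha}(C)<\beta^\psi_{n,\alpha}(C)$.
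\end{enumerate}
\end{theorem}

For $n\le3$ the two statistics coincide, so the restriction in (iii) is necessary.

The proof uses the following maps.
For $2\le m\le n-1$, the \emph{$m$-block} of $w\in\Sn_n$ is the set of words obtained from $w$ by permuting the letters in positions $2,\dots,m$.
Take the rank of $w_{m+1}$ among $w_1,\dots,w_{m+1}$, and let $j_m(w)$ be the nearest element of $\{2,\dots,m\}$.
Let $T_m$ move the letter in position $m$ to position $j=j_m(w)$, that is,
\[
T_mw=(w_1,\dots,w_{j-1},\,w_m,\,w_j,\dots,w_{m-1},\,w_{m+1},\dots,w_n).
\]
The number $j_m$ is constant on each $m$-block.
Hence $T_m$ acts on each $m$-block as a fixed permutation of positions, and
\[
\Phi:=T_{n-1}\circ\dots\circ T_2
\]
is a bijection of $\Sn_n$ that leaves the first and the last letter in place.
For example, $\Phi(31425)=34125$, and $\Omega(31425)=10=D^\circ(34125)$.

It will be useful to allow scores.
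For a non-decreasing $g:\{1,\dots,n\}\to\mathbb R$, put $d(a,b)=|g(a)-g(b)|$ and
\[
\Omega_g(w)=\sum_{i=1}^{n-1}d(w_i,w_{i+1}),\qquad
D_g^\circ(w)=d(1,n)+\sum_{i=2}^{n-1}d(w_i,i).
\]

\begin{proposition}[Oscillation as displacement]\label{prop:identity}
For every non-decreasing $g$, it holds that $\Omega_g=D^\circ_g\circ\Phi$.
\end{proposition}

\begin{proof}
Fix $w$. For $2\le m\le n$, let $u=T_{m-1}\cdots T_2w$, with $u=w$ if $m=2$.
Let $s_1<\dots<s_m$ be the letters $w_1,\dots,w_m$ in increasing order.
We show by induction on $m$ that
\begin{equation}\label{eq:induction}
\sum_{i=1}^{m-1}d(w_i,w_{i+1})=d(s_1,s_m)+\sum_{i=2}^{m-1}d(u_i,s_i).
\end{equation}
For $m=2$ this is clear, and for $m=n$ it is the claim.

Assume \eqref{eq:induction} for some $m<n$, and denote the objects for $m+1$ by $u'$ and $s'$.
The word $u$ lies in the $m$-block of $w$ and has $u_m=w_m$.
So the list $(u'_2,\dots,u'_m)$ arises from $(u_2,\dots,u_{m-1})$ by inserting $w_m$ at index $j_m(w)$.

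Let $x=w_{m+1}$, and let $x^*$ be the point of $[s_1,s_m]$ nearest to $x$.
The list $(s'_2,\dots,s'_m)$ arises from $(s_2,\dots,s_{m-1})$ by inserting $x^*$ at the same index.
Indeed, if $s_1<x<s_m$, then $x$ is inserted at its rank.
If $x<s_1$, then $s_1$ is inserted at index $2$, and if $x>s_m$, then $s_m$ is inserted at index $m$.

Hence the sum on the right of \eqref{eq:induction} keeps all its terms and gains $d(w_m,x^*)$.
The term $d(s_1,s_m)$ grows by $d(x^*,x)$.
Since $x^*$ lies between $w_m$ and $x$ and $g$ is monotone, the total increase is $d(w_m,x)$, as required.
\end{proof}

Call $f$ \emph{AI in the interior} if \eqref{eq:ai} holds for $2\le i<j\le n-1$.
By convexity of the absolute value, $d(a,i)+d(b,j)\le d(b,i)+d(a,j)$ for $a<b$ and $i<j$.
Therefore
\begin{equation}\label{eq:footruleai}
\varphi\circ D_g^\circ\ \text{ is AI in the interior for every non-increasing }\varphi .
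\end{equation}
The next proposition is the central step.

\begin{proposition}[The bijection lowers concordance]\label{prop:comparison}
If $p,f:\Sn_n\to\mathbb R$ are AI in the interior, then
\[
\sum_wp(w)f(\Phi w)\le\sum_wp(w)f(w).
\]
In particular, if a random permutation $R$ has an AI probability mass function, then $\Omega_g(R)\ge_{\mathrm{st}}D^\circ_g(R)$ for every non-decreasing $g$.
\end{proposition}

\begin{proof}
Put $f_n=f$ and $f_m=f_{m+1}\circ T_m$ for $2\le m\le n-1$, so that $f_2=f\circ\Phi$.
It suffices to show that
\begin{equation}\label{eq:block}
\sum_{w\in B}p(w)f_{m+1}(T_mw)\le\sum_{w\in B}p(w)f_{m+1}(w)
\end{equation}
for each $m$ and each $m$-block $B$.
Identify $B$ with $\Sn_{m-1}$ through the relative order of the letters in positions $2,\dots,m$.
Then $p$ is AI on $B$, and $T_m$ acts on $B$ as $w\mapsto w\circ\sigma$ for a fixed $\sigma$.

We claim that $f_{m+1}=f\circ T_{n-1}\circ\dots\circ T_{m+1}$ is AI on $B$ as well.
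Let $l>m$. The set $B$ lies in a single $l$-block, and $T_{m+1},\dots,T_{l-1}$ preserve that block.
So the index used by $T_l$ in this composition is the same for all $w\in B$.
Consequently, $T_{n-1}\circ\dots\circ T_{m+1}$ acts on $B$ as one fixed permutation of positions.
Moreover, the step $T_l$ moves the letter $w_l$ and preserves the left-to-right order of all other letters.
Thus there are positions $2\le\rho_2<\dots<\rho_m\le n-1$, depending only on $B$, such that $w_i$ ends in position $\rho_i$ for $2\le i\le m$.
Exchanging the letters in positions $i<j$ of $w$ therefore exchanges the same letters in positions $\rho_i<\rho_j$ of the image.
As $f$ is AI in the interior, the claim follows, and Lemma~\ref{lem:hps} gives \eqref{eq:block}.

The last assertion follows from \eqref{eq:footruleai} and Proposition~\ref{prop:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
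(i) Under $\Pi$, both $R$ and $\Phi R$ are uniform on $\Sn_n$, and $\Omega(R)=D^\circ(\Phi R)$.

For ordinal sums, let $H_k$ be the set of words whose first $k$ letters are $1,\dots,k$ in some order, where $1\le k<n$.
With $g_k=\1_{\{\cdot>k\}}$,
\[
H_k=\{w:w_1\le k,\ \Omega_{g_k}(w)=1\}=\{w:w_1\le k,\ D^\circ_{g_k}(w)=1\}.
\]
Since $\Phi$ fixes the first letter, Proposition~\ref{prop:identity} gives $\Phi^{-1}(H_k)=H_k$.
Under an ordinal sum of $\Pi$ and given the $X$-values, $R$ is uniform on an intersection of sets $H_k$.
Hence $\Phi R$ again has the law of $R$.

(ii) If $C$ has a density $c$, then
\begin{equation}\label{eq:ranklaw}
p(w):=\PP_C(R=w)=n!\int_{u_1<\dots<u_n}\int_{v_1<\dots<v_n}\prod_{i=1}^nc(u_i,v_{w_i})\de v\de u .
\end{equation}
By \eqref{eq:tp2}, the integrand is AI in $w$, and so is $p$. This observation goes back to Savage \cite{savage}.
Rank probabilities are continuous under uniform convergence of copulas, because ties have probability zero.
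So $p$ is AI for every $C\in\CC_{\TP}$, and Proposition~\ref{prop:comparison} applies.

(iii) Write $\varphi_{n,\alpha}(\psi_n^\circ)=f(R)$ with $f=\varphi\circ D^\circ$ and $\varphi$ non-increasing.
Since $0<\alpha<1$ and $D^\circ$ is not constant, $f$ is not constant.
Let $q=f-f\circ\Phi$, and suppose that the two powers agree, that is, $\sum pq=0$.
By \eqref{eq:ranklaw}, $p$ satisfies all inequalities \eqref{eq:ai} strictly, so $p-\varepsilon q$ is AI for small $\varepsilon>0$.
Proposition~\ref{prop:comparison} gives $0\le\sum(p-\varepsilon q)q=-\varepsilon\sum q^2$.
Hence $f=\varphi\circ\Omega$, and $f$ is invariant under reversal of words.

Let $w^\uparrow$ and $w^\downarrow$ arise from $w$ by sorting $w_2,\dots,w_{n-1}$ increasingly and decreasingly.
By \eqref{eq:footruleai}, $f(w^\downarrow)\le f(w)\le f(w^\uparrow)$.
The reversal of $w^\uparrow$ has the same interior letters as $w^\downarrow$, so these three values are equal.
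For the identity word, this shows that $\varphi$ is constant between $n-1$ and $n-1+\lfloor(n-2)^2/2\rfloor$.
The latter number is at least $2n-3$ for $n\ge4$.
For arbitrary $w$ we have $|w_i^\uparrow-i|\le1$ for $1<i<n$, so $n-1\le D^\circ(w^\uparrow)\le2n-3$.
Thus $f$ is constant, a contradiction.
\end{proof}

The scores allow us to drop the continuity of the marginals.
Break ties in both coordinates independently at random, and let $R$ be the resulting permutation.
Put $g(k)=\#\{j:Y_j\le Y_{(k)}\}$, where $Y_{(k)}$ is the $k$th order statistic.
Chatterjee's statistic for tied data \cite{chatterjee} is a decreasing affine function of $\Omega_g(R)$, with coefficients that depend only on the order statistics.
Its permutation test therefore rejects for small values of $\Omega_g(R)$.

\begin{corollary}[Data with ties]\label{cor:ties}
Let $(X,Y)$ have a $\TP$ density with respect to a product of $\sigma$-finite measures on $\mathbb R$.
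For all $n$ and $\alpha$, the size-$\alpha$ permutation test that rejects for small $D_g^\circ(R)$ is at least as powerful as Chatterjee's size-$\alpha$ permutation test.
\end{corollary}

\begin{proof}
Condition on the order statistics of both coordinates.
By Proposition~\ref{prop:identity}, $\Omega_g$ and $D^\circ_g$ have the same permutation distribution, so the tests use the same decision rule.
If $c$ denotes the density, the conditional probability of $R=w$ is proportional to $\prod_ic(X_{(i)},Y_{(w_i)})$.
This is AI, and Proposition~\ref{prop:comparison} applies.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[(a)]
\item Corollary~\ref{cor:ties} covers binary, Poisson and all other responses from a natural exponential family whose parameter is non-decreasing in $X$.
\item The function $f$ in Proposition~\ref{prop:comparison} may depend on $w_1$ and $w_n$ in any way.
Hence (i) and (ii) also hold conditionally on $(R_1,R_n)$.
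Given these two ranks, the trimmed and the ordinary footrule define the same test.
\item By the proof of Proposition~\ref{prop:identity}, $\Phi$ places the letter $R_m$ in position $R_{m+1}$ unless $R_{m+1}$ is an upper or lower record.
So $\Phi R$ plays the role of the Markov product $C^\top\ast C$, and Proposition~\ref{prop:comparison} is a finite-sample counterpart of $C^\top\ast C\le C$.
\item The footrule test is one-sided.
Since $\xi_n$ is unchanged when $Y$ is replaced by $-Y$, negative likelihood ratio dependence is covered by the footrule of $(X,-Y)$.
\end{enumerate}
\end{remark}

\section{Beyond total positivity}\label{sec:beyond}

In view of \eqref{eq:region}, one might expect Theorem~\ref{thm:main}(ii) to hold on all of $\CC_{\mathrm{SI}}$.
Section~\ref{sec:finite} shows that it holds there threshold by threshold, and hence in expectation, but not in general.
Section~\ref{sec:large} shows that the loss of power vanishes uniformly in large samples, and determines the relative efficiency.
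Section~\ref{sec:admissible} shows that some restriction on the alternatives is unavoidable.

\subsection{SI copulas in finite samples}\label{sec:finite}

Recall that $g_k=\1_{\{\cdot>k\}}$.
Then $\Omega_{g_k}(R)+1$ is the number of runs in the binary sequence $(\1_{\{R_i>k\}})_{i\le n}$.

\begin{theorem}[Finite-sample version of $\xi\le\psi$]\label{thm:mean}
Let $C\in\CC_{\mathrm{SI}}$ and $n\ge2$.
Then $\Omega_{g_k}(R)\ge_{\mathrm{st}}D^\circ_{g_k}(R)$ for $1\le k<n$, and
\[
\E_C\,\xi_n\le\E_C\,\psi_n^\circ .
\]
\end{theorem}

\begin{proof}
Fix $k$. Both $\Omega_{g_k}(w)$ and $D^\circ_{g_k}(w)$ depend only on $L(w)=\{i:w_i\le k\}$.
We may therefore replace the law of $R$ by
\[
\bar p(w)=\frac{\PP_C(L(R)=L(w))}{k!\,(n-k)!}.
\]
To see that $\bar p$ is AI, take a $k$-set $L$ and indices $i<j$ with $i\in L$ and $j\notin L$.
Let $L'=(L\setminus\{i\})\cup\{j\}$. We must show that $\PP_C(L(R)=L)\ge\PP_C(L(R)=L')$.

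Given the $X$-values, the $Y$-values $Z_1,\dots,Z_n$ listed in the order of the $X$-values are independent, and $Z_i\le_{\mathrm{st}}Z_j$.
Condition also on all $Z_l$ with $l\ne i,j$.
Let $a$ be their maximum over $l\in L$ and $b$ their minimum over $l\notin L$, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.
The two events have the indicators $h(Z_i,Z_j)$ and $h(Z_j,Z_i)$, where
\[
h(x,y)=\1_{\{\max(a,x)<\min(b,y)\}} .
\]
Since $h$ is non-increasing in $x$ and non-decreasing in $y$, independence gives $\E h(Z_i,Z_j)\ge\E h(Z_j,Z_i)$.

So $\bar p$ is AI, and Proposition~\ref{prop:comparison} proves the first claim.
The second follows from $\Omega=\sum_k\Omega_{g_k}$ and $D^\circ=\sum_kD^\circ_{g_k}$.
\end{proof}

\begin{proposition}[SI does not imply the stochastic order]\label{prop:counter}
Let $Y=X+K/2$, where $X$ is uniform on $[0,1]$ and $K$ is independent of $X$ and uniform on $\{0,1\}$.
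The copula of $(X,Y)$ is SI, and $\PP(\xi_5\ge0)>\PP(\psi_5^\circ\ge0)$.
\end{proposition}

\begin{proof}
The SI property is clear. We have to show that $\PP(\Omega(R)\le8)>\PP(D^\circ(R)\le8)$.
The word $R$ is a union of two increasing subsequences, and there are $42$ such words in $\Sn_5$.
Evaluating both statistics on them shows that exactly the following eight lie in one of the two events but not in the other.
\begin{center}
\begin{tabular}{lcccc|cccc}
\toprule
$w$&34512&45123&34125&14523&31452&41253&31425&14253\\
\midrule
$\Omega(w)$&7&7&8&8&9&9&10&10\\
$D^\circ(w)$&11&11&10&10&7&7&8&8\\
\bottomrule
\end{tabular}
\end{center}
Condition on the ordered $X$-values $x_1<\dots<x_5$.
An inversion $R_i>R_j$ with $i<j$ forces $K_i=1$ and $K_j=0$.
It follows that each of $34512$, $45123$, $31452$ and $41253$ has conditional probability $2^{-5}\1_{\{x_5-x_1<1/2\}}$.
The remaining conditional probabilities, multiplied by $2^5$, are
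\begin{align*}
34125:&\quad\1_{\{x_4-x_1<1/2\}}\bigl(1+\1_{\{x_5-x_2>1/2\}}\bigr),&
31425:&\quad\1_{\{x_4-x_1<1/2\}}\bigl(1+\1_{\{x_5-x_3>1/2\}}\bigr),\\
14523:&\quad\1_{\{x_5-x_2<1/2\}}\bigl(1+\1_{\{x_4-x_1>1/2\}}\bigr),&
14253:&\quad\1_{\{x_5-x_2<1/2\}}\bigl(1+\1_{\{x_3-x_1>1/2\}}\bigr).
\end{align*}
In each line the left expression is at least the right one, and it is larger with positive probability.
\end{proof}

\subsection{Large samples and relative efficiency}\label{sec:large}

We use two facts from \cite[Thms.~1.1 and 2.1]{chatterjee}: $\xi_n\to\xi(C)$ almost surely under every $C$, and $\sqrt n\,\xi_n\to N(0,2/5)$ in distribution under $\Pi$.

\begin{theorem}[Uniform asymptotic domination on the SI class]\label{thm:uniform}
For every $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}\ \sup_{C\in\CC_{\mathrm{SI}}}\bigl(\beta^\xi_{n,\alpha}(C)-\beta^\psi_{n,\alpha}(C)\bigr)=0 .
\]
\end{theorem}

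\begin{proof}
The supremum is non-negative because $\Pi$ is SI.
Suppose that the difference stays above some $\varepsilon>0$ along a subsequence of sample sizes and copulas $C_n\in\CC_{\mathrm{SI}}$.
We may assume that $\xi(C_n)\to x$.
The common critical value $c_n$ satisfies $\sqrt{5n/2}\,c_n\to z$, the upper $\alpha$-quantile of the standard normal distribution function $F$.

Let $x>0$. We have $\psi(C)=1-3\E|U-V|$ for $(U,V)\sim C$.
Chebyshev's inequality and the Glivenko--Cantelli theorem for the two uniform marginals give $\psi_n-\psi(C_n)\to0$ in probability.
By \eqref{eq:region} and \eqref{eq:close}, it follows that $\beta^\psi_{n,\alpha}(C_n)\to1$, a contradiction.

Let $x=0$. Then Lemma~\ref{lem:clt} gives
\[
\beta^\xi_{n,\alpha}(C_n)=F\bigl(\sqrt{5n/2}\;\E_{C_n}\xi_n-z\bigr)+o(1),\qquad
\beta^\psi_{n,\alpha}(C_n)=F\bigl(\sqrt{5n/2}\;\E_{C_n}\psi^\circ_n-z\bigr)+o(1),
\]
and Theorem~\ref{thm:mean} yields a contradiction.
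\end{proof}

For a fixed alternative, tests are compared through the decay of their $p$-values.
By Theorem~\ref{thm:main}(i), these are $G_n(\xi_n)$ and $G_n(\psi_n^\circ)$ with the same function $G_n(x)=\PP_\Pi(\xi_n\ge x)$.
The ratio of their exponential rates of decay is the \emph{relative Bahadur efficiency} \cite{bahadur}.
Let $\mathrm{KL}(C)=\iint c\log c$ if $C$ has a density $c$, and $\mathrm{KL}(C)=\infty$ otherwise. Put
\[
I(x)=\inf\{\mathrm{KL}(C):C\in\CC,\ \psi(C)\ge x\},\qquad 0\le x<1 .
\]

\begin{theorem}[The $(\xi,\psi)$-region as an efficiency region]\label{thm:bahadur}
The function $I$ is finite, convex, continuous and strictly increasing.
For every $C\in\CC$ with $\xi(C)<1$ and $y:=\psi(C)>0$, the Bahadur efficiency of Chatterjee's test relative to the footrule test is
\[
e(C)=\frac{I(\xi(C))}{I(\psi(C))}.
\]
It satisfies $e(C)\ge I(y^2)/I(y)$, with equality only for the Fr\'echet copula $(1-y)\Pi+yM$.
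Over the SI copulas with $\psi=y$, it takes exactly the values in $[I(y^2)/I(y),1]$.
\end{theorem}

\begin{proof}
The ordinal sum of $k$ equal copies of $\Pi$ has $\psi=1-1/k$ and $\mathrm{KL}=\log k$, so $I$ is finite.
It is convex because $\mathrm{KL}$ is convex and $\psi$ is affine.
Moreover, $I(0)=0$, and $I(x)>0$ for $x>0$ by Pinsker's inequality.
Hence $I$ is continuous and strictly increasing.

For uniform $R$, the measures $\mu_n=n^{-1}\sum_i\delta_{(i/n,R_i/n)}$ satisfy a large deviation principle in the weak topology with speed $n$.
The rate function is $\mathrm{KL}$ on copula measures and $\infty$ elsewhere; see \cite{trashorras,mukherjee}, and \cite{woodworth} for the earlier version for linear rank statistics.
We have $\psi^\circ_n=1-3\int|u-v|\de\mu_n+O(1/n)$, and $G_n(x)=\PP_\Pi(\psi_n^\circ\ge x)$ by Theorem~\ref{thm:main}(i).
As $I$ is continuous and $G_n$ is monotone, it follows that
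\[
-\tfrac1n\log G_n(x_n)\to I(x)\qquad\text{whenever }x_n\to x\in[0,1).
\]
Inserting the almost sure limits $\xi_n\to\xi(C)$ and $\psi_n^\circ\to\psi(C)\le\sqrt{\xi(C)}<1$ gives the formula.
By \cite[Thms.~2.1 and 2.4]{rockel}, $\xi(C)\ge y^2$ with equality only for the Fr\'echet copula, and $\xi$ ranges exactly over $[y^2,y]$ on the SI copulas with $\psi=y$.
This proves the remaining claims.
\end{proof}

Thus, for these copulas, the test with the larger population coefficient is always the more efficient one.

\subsection{Admissibility over all copulas}\label{sec:admissible}

A \emph{rank test} is a function $\Sn_n\to[0,1]$, evaluated at $R$.

\begin{theorem}[Admissibility of Chatterjee's test]\label{thm:admissible}
Let $n\ge3$, and let the test $\1_{\{\xi_n\ge c\}}$ have size $\alpha\in(0,1)$.
Every other rank test of size at most $\alpha$ has strictly smaller power against some copula.
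\end{theorem}

\begin{proof}
We construct a mixture of alternatives against which Chatterjee's test is the unique most powerful rank test.
Let $X$ be uniform, and divide $[0,1]$ into $k$ equal cells.
If $X$ lies in the $l$th cell, let $Y$ have the density $f_l$ on $[0,1]$, where
\[
f_1(v)=f_k(v)=1-\tfrac14\bigl(v(1-v)-\tfrac16\bigr),\qquad
f_l(v)=1+s_l\bigl(\1_{\{v>t_l\}}-(1-t_l)\bigr)\quad(1<l<k).
\]
Here the $s_l$ are uniform on $\{-1,1\}$ and the $t_l$ are uniform on $[0,1]$. They are independent and are drawn once, before sampling.
Each outcome defines a law of $(X,Y)$ with continuous marginals, hence a copula.
For $1<l<k$, integration over $s_l$ and $t_l$ gives
\[
\E f_l(v)=1,\qquad
\E f_l(v)f_l(v')=\tfrac43-\tfrac12\bigl(|v-v'|+v(1-v)+v'(1-v')\bigr).
\]

Let $p_k$ be the law of $R$ under this mixture, and let $l_i$ be the cell of the $i$th smallest $X$-value.
Let $V_{(1)}<\dots<V_{(n)}$ be the order statistics of an independent uniform sample. Then
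\[
n!\,p_k(w)=\E\prod_{i=1}^nf_{l_i}(V_{(w_i)}).
\]
Keep $n$ fixed and let $k\to\infty$.
If the $l_i$ are distinct and different from $1$ and $k$, the product has mean one.
Otherwise, up to an event of probability $O(k^{-2})$, exactly one of the following occurs.
Either $l_i=l_{i+1}$, which has probability $n/(2k)+O(k^{-2})$ for each $i<n$, or $l_1=1$, or $l_n=k$.
The last two events each have probability $n/k+O(k^{-2})$.
Put $b(r)=\E[V_{(r)}(1-V_{(r)})]$ and use $\E|V_{(r)}-V_{(s)}|=|r-s|/(n+1)$.
With a constant $a_k$ that does not depend on $w$, we obtain
\[
n!\,p_k(w)=a_k-\frac n{4k}\Bigl(\frac{\Omega(w)}{n+1}+\sum_{i=1}^{n-1}\bigl(b(w_i)+b(w_{i+1})\bigr)+b(w_1)+b(w_n)\Bigr)+O(k^{-2}).
\]
The terms involving $b$ add up to $2\sum_rb(r)$, which does not depend on $w$.
So, for large $k$, $\Omega(w)<\Omega(w')$ implies $p_k(w)>p_k(w')$.

Fix such a $k$ and let $\phi^*=\1_{\{\xi_n\ge c\}}$.
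There is a $\lambda>0$ with $p_k>\lambda$ where $\phi^*=1$ and $p_k<\lambda$ where $\phi^*=0$.
For a rank test $\phi\ne\phi^*$ of size at most $\alpha$,
\[
\sum_w(\phi^*-\phi)(w)\,p_k(w)\ge\sum_w(\phi^*-\phi)(w)\,(p_k(w)-\lambda)>0 .
\]
Hence $\phi$ has smaller power than $\phi^*$ against at least one component of the mixture.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:hps}]
Let $H(\sigma)=\sum_wp(w)f(w\sigma)$.
If $\sigma$ is not the identity, choose $a$ with $i:=\sigma(a+1)<\sigma(a)=:j$, and let $\tau=(i\;j)$.
Then $\tau\sigma$ has one inversion fewer than $\sigma$.
Pairing $w$ with $w\tau$ gives
\[
H(\tau\sigma)-H(\sigma)=\sum_{w:\,w_i<w_j}\bigl(p(w)-p(w\tau)\bigr)\bigl(f(w\tau\sigma)-f(w\sigma)\bigr).
\]
The first factor is non-negative because $p$ is AI.
The word $w\tau\sigma$ has the letters $w_i<w_j$ in positions $a$ and $a+1$, and $w\sigma$ arises by exchanging them.
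So the second factor is non-negative too.
Induction on the number of inversions gives $H(\sigma)\le H(\mathrm{id})$.
\end{proof}

For $\xi_n$, the following statement was obtained under smoothness assumptions in \cite{auddy}.
SI copulas need not satisfy them, so we give a direct coupling proof.

\begin{lemma}\label{lem:clt}
If $\xi(C_n)\to0$, then under $C_n$ both $\sqrt n(\xi_n-\E\xi_n)$ and $\sqrt n(\psi^\circ_n-\E\psi^\circ_n)$ converge in distribution to $N(0,2/5)$.
\end{lemma}

\begin{proof}
Let $U_j,W_j$, $j\le n$, be independent and uniform.
Let $V_j$ be the $W_j$-quantile of the conditional distribution function $\partial_1C_n(U_j,\cdot)$.
Then $(U_j,V_j)_j$ is a sample from $C_n$, $(U_j,W_j)_j$ is a sample from $\Pi$, and
\[
\E|V_1-W_1|=\int_0^1\!\!\int_0^1|\partial_1C_n(u,v)-v|\de u\de v\le\sqrt{\xi(C_n)/6}\to0 .
\]
Let $nd_j$ be the number of $l$ for which $V$ and $W$ order the pair $\{j,l\}$ differently.
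Such a pair has $|W_j-W_l|\le|V_j-W_j|+|V_l-W_l|$, so $\E d_j\to0$.
The $V$-rank and the $W$-rank of observation $j$ differ by at most $nd_j$.

For $A\in\{\Omega,D\}$, let $Z$ be the difference between the values of $A$ on the two samples.
Let $Z_j$ be the same difference after deleting observation $j$ and re-ranking.
The Efron--Stein inequality \cite[Thm.~3.1]{blm} gives $\operatorname{Var}Z\le\sum_j\E(Z-Z_j)^2$.
The claim holds under $\Pi$, by Chatterjee's limit theorem and Theorem~\ref{thm:main}(i).
In view of \eqref{eq:close}, it therefore suffices to show that $\operatorname{Var}Z=o(n^3)$.

Let $A=\Omega$. In either sample, let $r_l$ be the rank of the second coordinate of observation $l$, and let $j^-,j^+$ be the neighbors of $j$ in the $U$-order.
Deleting $j$ lowers $\Omega$ by
\[
|r_{j^-}-r_j|+|r_j-r_{j^+}|-|r_{j^-}-r_{j^+}|+N_j .
\]
Here terms with a missing neighbor are omitted, and $N_j$ counts the consecutive pairs of the reduced sample whose second coordinates lie on opposite sides of that of $j$.
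The two versions of $N_j$ differ by at most $2nd_j$.
Hence $|Z-Z_j|\le4n(d_{j^-}+d_j+d_{j^+})$.
As $0\le d_j\le1$, we get $\operatorname{Var}Z\le144\,n^3\,\E d_1=o(n^3)$.

Let $A=D$, and let $t_l$ be $r_l$ minus the $U$-rank of $l$.
Deleting $j$ replaces $t_l$ by $t_l-\delta_{jl}$, where $\delta_{jl}\in\{-1,0,1\}$ depends only on how the two coordinates order the pair $\{j,l\}$.
So $D$ is lowered by
\[
|t_j|+\sum_{l\ne j}\bigl(|t_l|-|t_l-\delta_{jl}|\bigr).
\]
Each summand lies in $[-1,1]$ and depends only on $\delta_{jl}$ and $\operatorname{sgn}t_l$.
Thus $|Z-Z_j|\le3nd_j+2N$, where $N$ counts the $l$ for which $\operatorname{sgn}t_l$ differs between the samples.
Such an $l$ has $|t_l|\le nd_l$ in the $W$-sample.
In that sample the two ranks of $l$ are independent and uniform, so
\[
\E N/n\le2\eta+1/n+\PP(d_1>\eta)\qquad\text{for every }\eta>0 .
\]
Hence $\E N=o(n)$. Since $N\le n$, we again obtain $\operatorname{Var}Z=o(n^3)$.
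\end{proof}

\end{document}
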